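\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{A Short Proof that Continuous Time Linear Reservoir Computers Generically Embed Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Hart's theorem that, for a generic observation function, the generalised synchronisation $f$ of a continuous time linear reservoir computer embeds the fixed points of the source system. We evaluate $f$ and its derivative at the fixed points, and read off that the embedding fails exactly when one of finitely many explicit linear functionals of the observation function vanishes. Openness and density follow together, without any theorem on the stability of embeddings or the perturbation of matrices.

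The criterion also decides whether a given observation function succeeds, which we illustrate with the Lorenz-63 system. Finally, we recover the almost sure statement for random reservoirs from a single Cauchy determinant.
\end{abstract}

\begin{keyword}
Generalised Synchronisation \sep Reservoir Computing \sep Embedding
\end{keyword}

\end{frontmatter}

\section{Introduction}
\subsection{Reservoir Computing and Embeddings}

A reservoir computer \cite{Jaeger,Maass} processes a signal by using it to drive a fixed, often random, dynamical system. Only a readout from the state of that system is trained. In continuous time, a linear reservoir with scalar input $z$ is the ODE
\begin{align*}
    \dot{x}(t) = -Ax(t) + Cz(t)
\end{align*}
where
\begin{itemize}
    \item $x(t) \in \mathbb{R}^N$ is the reservoir state,
    \item $A$ is a symmetric positive definite $N \times N$ matrix,
    \item $C \in \mathbb{R}^N$ is the vector of input weights.
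\end{itemize}
Suppose that $z$ is produced by observing a flow on a manifold $M$, the source system, through a function $\omega : M \to \mathbb{R}$. After a transient, the reservoir state becomes a function $f_\omega$ of the source state. This function is called the generalised synchronisation (GS) \cite{Kocarev}. Wherever it is an embedding, the reservoir carries a faithful copy of the source dynamics.

Hart \cite[Theorem 4.8]{Hart} proved, under the hypotheses recalled below, that $f_\omega$ is an embedding on the fixed points of the source for generic $\omega$. His proof follows Huke's treatment \cite{Huke} of Takens' theorem \cite{Takens}, and the discrete time argument of \cite{GHO}. For openness, he shows that $\omega \mapsto f_\omega$ is continuous in the $C^1$ norm and appeals to the openness of embeddings \cite{Hirsch}. For density, he first perturbs $\omega$ at each fixed point along a specially chosen covector, and gains full rank from a lemma on determinants. He then perturbs again to separate the fixed points, using the openness of immersions to protect the first step.

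In this paper we replace all of these steps with one observation. At a fixed point, $Df_\omega$ sends each eigenvector of the Jacobian to a scalar multiple of a vector that does not depend on $\omega$. The value of $f_\omega$ there is also a scalar multiple of such a vector. The scalars are linear in $\omega$, so the observation functions that fail form a finite union of proper closed subspaces.

Section \ref{sec:linear} contains the whole proof, including the differentiability of the GS. Section \ref{sec:lorenz} applies the resulting criterion to the Lorenz-63 system, and the appendix treats random reservoirs.

The ingredients have precedents. Hart already differentiates $f_\omega$ along eigenvectors, and evaluates the resulting integral for the perturbing term, though not for $\omega$ itself. In control theory $f_\omega$ is the Kazantzis--Kravaris/Luenberger observer map \cite{Luenberger,AP}, a connection made explicit in \cite{BCM,SP}. For a linear source, our formula for the derivative is the standard solution of a Sylvester equation along eigenvectors. Saqib and Padoan \cite[Proposition 4]{SP} use it for reservoirs driven by linear sources with imaginary spectrum, and the rank of such solutions is studied in \cite{dSB}. Our condition on the eigenvectors is the Popov--Belevitch--Hautus observability test \cite{Hautus}. We claim none of this linear algebra as new. Our contribution is to use it in place of the openness and perturbation arguments.

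Recently \'Alvarez-L\'opez, Ortega and Rossmannek \cite[Theorem 4.21]{AOR} gave a reachability criterion under which a linear reservoir embeds the whole of a compact manifold for generic observations. That global result does not contain Hart's theorem, which allows noncompact $M$ and $N = \dim M$. We have not examined how the proof in their appendix treats fixed points, and we claim no priority over it.

\section{GS and Embeddings for Linear Reservoir Systems}
\label{sec:linear}

\subsection{The generalised synchronisation and its derivative}

Let $M$ be a smooth Riemannian manifold of dimension $q \geq 1$, not necessarily compact. Let $\mathcal{V}$ be a smooth vector field on $M$ with flow $\{\phi^t\}_{t \in \mathbb{R}}$. We study the reservoir system
\begin{align}
    \dot{x}(t) = -Ax(t) + C\,\omega(\phi^t(m)). \label{reservoir}
\end{align}
Write $a > 0$ for the smallest eigenvalue of $A$, so that $\lVert e^{-A\tau} \rVert = e^{-a\tau}$ for $\tau \geq 0$. As in \cite{Hart}, we assume that there are $c \in (0,1)$ and $K > 0$ with
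\begin{align}
    \sup_{m \in M} \lVert T_m\phi^{-\tau} \rVert \leq K e^{ca\tau} \qquad \text{for all } \tau \geq 0, \label{growth}
\end{align}
and that $\omega$ and $D\omega$ are bounded. We denote the space of such $\omega \in C^1(M,\mathbb{R})$ by $C^1_b(M,\mathbb{R})$, and give it the norm $\sup \lvert \omega \rvert + \sup \lVert D\omega \rVert$.

The following facts are Propositions 4.1 and 4.2 of \cite{Hart}. We prove them so that nothing is assumed from that paper.

\begin{prop}
\label{prop:GS}
Suppose that \eqref{growth} holds and $\omega \in C^1_b(M,\mathbb{R})$. Then
\begin{align}
    f_\omega(m) := \int_0^\infty e^{-A\tau} C\, \omega(\phi^{-\tau}(m)) \, d\tau \label{f}
\end{align}
is of class $C^1$, with
\begin{align}
    Df_\omega(m)v = \int_0^\infty e^{-A\tau} C\, D\omega(\phi^{-\tau}(m))\, T_m\phi^{-\tau} v \, d\tau. \label{Df}
\end{align}
It is a GS, meaning that $x(t) - f_\omega(\phi^t(m)) \to 0$ as $t \to \infty$ for every solution of \eqref{reservoir}.
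\end{prop}

\begin{proof}
The integrand in \eqref{f} and its derivative in $m$ are continuous in $(\tau,m)$. By \eqref{growth}, both are $O(e^{-(1-c)a\tau})$ uniformly in $m$. Dominated convergence therefore shows that $f_\omega$ is $C^1$ and gives \eqref{Df}. The curve
\begin{align*}
    f_\omega(\phi^t(m)) = e^{-At}\int_{-\infty}^t e^{As} C\, \omega(\phi^s(m)) \, ds
\end{align*}
solves \eqref{reservoir}, and the difference of two solutions has the form $e^{-At}y$, which tends to $0$.
\end{proof}

\subsection{Generic embedding of the fixed points}

We use the following two terms in the same sense as \cite{Hart}.

\begin{defn}
    (Embedding on a finite set) A $C^1$ map $f : M \to \mathbb{R}^N$ is an immersion at $m$ if $Df(m)$ is injective. It is an embedding on a finite set $X \subset M$ if it is injective on $X$ and an immersion at every point of $X$.
\end{defn}

\begin{defn}
    (Generic) A property is generic in a space of functions if the functions that have it include an open dense set.
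\end{defn}

The Jacobian at a fixed point may have complex eigenvectors, so we extend real linear maps complex-linearly. This changes neither their norms nor whether they are injective. We can now state Hart's theorem, together with the criterion that proves it.

\begin{theorem}
\label{thm:main}
Suppose that \eqref{growth} holds, that $N \geq q$, and that the set $X$ of fixed points of $\mathcal{V}$ is finite. For $m \in X$ let $J_m$ be the Jacobian of $\mathcal{V}$ at $m$, and assume that
\begin{enumerate}
    \item $J_m$ has distinct eigenvalues $\lambda_{m,1}, \ldots, \lambda_{m,q}$, with corresponding eigenvectors $v_{m,1}, \ldots, v_{m,q}$;
    \item the vectors $(A + \lambda_{m,j}\mathbb{I})^{-1}C$, $j = 1, \ldots, q$, are linearly independent.
\end{enumerate}
Then $f_\omega$ is an embedding on $X$ for generic $\omega \in C^1_b(M,\mathbb{R})$. More precisely, it is an embedding on $X$ if and only if all the numbers
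\begin{align}
    \omega(m) - \omega(m'), \qquad D\omega(m)v_{m,j} \label{tests}
\end{align}
are nonzero, where $m \in X$, $m' \in X \setminus \{m\}$ and $1 \leq j \leq q$.
\end{theorem}

\begin{proof}
Let $m \in X$, and let $v$ be an eigenvector of $J_m$ with eigenvalue $\lambda$. Then $\phi^{-\tau}(m) = m$ and $T_m\phi^{-\tau}v = e^{-J_m\tau}v = e^{-\lambda\tau}v$. So \eqref{growth} forces $\operatorname{Re}\lambda > -a$, and hence $\int_0^\infty e^{-(A + \lambda\mathbb{I})\tau}\,d\tau = (A + \lambda\mathbb{I})^{-1}$. Taking the scalars $\omega(m)$ and $D\omega(m)v$ outside the integrals \eqref{f} and \eqref{Df} gives
\begin{align}
    f_\omega(m) = \omega(m)\, A^{-1}C, \qquad
    Df_\omega(m)v = \big(D\omega(m)v\big)\,(A + \lambda\mathbb{I})^{-1}C. \label{key}
\end{align}

Condition 2 implies $C \neq 0$, so $f_\omega$ is injective on $X$ exactly when $\omega$ is. By condition 1 the $v_{m,j}$ form a basis. By \eqref{key} and condition 2, their images under $Df_\omega(m)$ are linearly independent exactly when every scalar $D\omega(m)v_{m,j}$ is nonzero. This proves the criterion.

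Each number in \eqref{tests} is a continuous real-linear function $L(\omega)$. Moreover $L(\psi) \neq 0$ for some smooth compactly supported $\psi$: take a bump function separating $m$ from $m'$, or a cut-off coordinate function in which $v_{m,j}$ has a nonzero component. The set $\{L \neq 0\}$ is open by continuity. It is dense because $L(\omega) = 0$ implies $L(\omega + \epsilon\psi) \neq 0$ for all $\epsilon \neq 0$. A finite intersection of open dense sets is open and dense, which completes the proof.
\end{proof}

\begin{remark}
    For compact $M$ we have $C^1_b(M,\mathbb{R}) = C^1(M,\mathbb{R})$ with its usual topology. For noncompact $M$ there are several $C^1$ topologies, but the choice does not matter here. We used only that each $L$ is continuous and that $\omega + \epsilon\psi \to \omega$ as $\epsilon \to 0$. Since $\psi$ has compact support, both facts also hold in the weak and strong Whitney topologies. In either of these, the criterion defines an open dense subset of $C^1_b(M,\mathbb{R})$, and also of $C^1(M,\mathbb{R})$.
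\end{remark}

\begin{remark}
    Given condition 1, condition 2 is necessary. If it fails at $m$, then \eqref{key} shows that no observation function makes $f_\omega$ an immersion at $m$.
\end{remark}

In practice $A$ and $C$ are drawn at random. Fix a source with finitely many fixed points, each satisfying condition 1, and let $N \geq q$. For the random reservoirs of Lemma \ref{lem:random}, condition 2 holds at every fixed point almost surely. So Theorem \ref{thm:main} applies to almost every such reservoir for which $A$ is positive definite and \eqref{growth} holds.

\section{Illustration of the Criterion}
\label{sec:lorenz}

Genericity says nothing about a particular observation function, but the numbers \eqref{tests} can be checked by hand. Consider the Lorenz-63 vector field \cite{Lorenz}
\begin{align*}
    \mathcal{W}(\xi,\upsilon,\zeta) = \big( 10(\upsilon - \xi),\ \xi(28 - \zeta) - \upsilon,\ \xi\upsilon - \tfrac{8}{3}\zeta \big)
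\end{align*}
observed through $\xi$, the example simulated in \cite{Hart}. Its fixed points are the origin and $m_\pm = (s,s,27)$ with $s = \pm 6\sqrt{2}$.

To meet the boundedness hypotheses we modify the system far away. Fix a large open ball containing the fixed points, and let $\omega \in C^1_b(\mathbb{R}^3,\mathbb{R})$ equal $\xi$ on it. Let $\mathcal{V} = \rho\mathcal{W}$, where $\rho > 0$ is smooth, equals $1$ on the ball, and equals $\lVert m \rVert^{-2}$ for large $\lVert m \rVert$. Then $b := \sup \lVert D\mathcal{V} \rVert$ is finite, so the flow is complete, and Gr\"onwall's inequality gives \eqref{growth} whenever $a > b$.

At the origin the eigenvalues are $-8/3$ and $(-11 \pm \sqrt{1201})/2$. At $m_\pm$ the Jacobian and its characteristic polynomial are
\begin{align*}
    \begin{bmatrix}
        -10 & 10 & 0 \\
        1 & -1 & -s \\
        s & s & -8/3
    \end{bmatrix},
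    \qquad
    \lambda^3 + \tfrac{41}{3}\lambda^2 + \tfrac{304}{3}\lambda + 1440.
\end{align*}
This cubic has positive derivative on $\mathbb{R}$, so it has one simple real root and two non-real conjugate roots. Condition 1 therefore holds at all three points. Take any reservoir with $a > b$ that satisfies condition 2. By \eqref{cauchy} below, one example is a diagonal $A$ with $N \geq 3$ distinct entries greater than $b$, and $C = (1,\ldots,1)^\top$.

The function $\omega$ takes different values at the three fixed points, so $f_\omega$ separates them. Suppose an eigenvector at $m_\pm$ had first component zero. The first row of the Jacobian would force its second component to vanish, and the second row would then force its third to vanish. This is impossible, so $f_\omega$ is an embedding on $\{m_+,m_-\}$.

At the origin, however, $(0,0,1)^\top$ is an eigenvector annihilated by $D\omega$. By \eqref{key}, $f_\omega$ is not an immersion there, however large the reservoir. This reflects the familiar fact that motion along the $\zeta$ axis cannot be seen in $\xi$.

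\section{Conclusions}

We have derived the fixed point embedding theorem of \cite{Hart}, under its original hypotheses, from the two identities \eqref{key}. The argument needs no continuity estimate for $\omega \mapsto f_\omega$, no openness theorem for embeddings or immersions, and no lemma on perturbed determinants. It also identifies exactly which observation functions succeed.

The method relies on the backward orbit of a fixed point being a single point, so that only the value and derivative of $\omega$ at that point enter the integrals. It does not give a global embedding, for which we refer to \cite{GHO,AOR}.

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

The following is Lemma 8.2 of \cite{Hart}, where it is deduced from a result of \cite{GHO} on polynomials in a random matrix. We keep their principle that a nonzero polynomial almost never vanishes, and apply it to one explicit determinant.

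\begin{lemma}
\label{lem:random}
Let $A$ be a random real symmetric $N \times N$ matrix and $C$ a random vector in $\mathbb{R}^N$. Suppose that the entries $A_{ik}$, $i \leq k$, and $C_i$ are independent and have no atoms. Let $\lambda_1, \ldots, \lambda_q \in \mathbb{C}$ be distinct, with $q \leq N$. Then almost surely the vectors $(A + \lambda_j\mathbb{I})^{-1}C$ exist and are linearly independent.
\end{lemma}

\begin{proof}
By Cramer's rule, the determinant formed from the first $q$ coordinates of these vectors is $P/Q$, where $Q = \prod_j \det(A + \lambda_j\mathbb{I})$ and $P$ are polynomials in the entries. Evaluate them at $C = (1,\ldots,1)^\top$ and $A = \operatorname{diag}(a_1,\ldots,a_N)$, with distinct $a_i > \max_j \lvert \lambda_j \rvert$. Then $Q \neq 0$, and $P/Q$ is Cauchy's determinant
\begin{align}
    \det\bigg[ \frac{1}{a_i + \lambda_j} \bigg]_{i,j=1}^q
    = \frac{\prod_{i<j}(a_j - a_i)(\lambda_j - \lambda_i)}{\prod_{i,j}(a_i + \lambda_j)} \neq 0. \label{cauchy}
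\end{align}
So $PQ$ is not the zero polynomial.

A nonzero polynomial in independent atomless variables is almost surely nonzero. Indeed, by induction on the number of variables, its leading coefficient in the last variable is almost surely nonzero. Conditionally on the other variables, the last one then has only finitely many roots to avoid. Hence $PQ \neq 0$ almost surely.
\end{proof}

\end{document}
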